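# Learning from Novices: Experience and the Speed of Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of an infinite population face the same unknown decision problem. They have no memory and revise their action after observing finitely many others. We ask how much faster they can learn when they know which of two groups is more experienced. Speed is measured by the largest loss at time $t$ over all environments, which is of order $1/t$ under proportional imitation.

If the novices are newcomers whose choices follow a fixed unknown distribution with full support, the loss of the experienced can fall exponentially, at a rate that does not depend on payoff differences. With $n$ actions, a rule that is improving and preserves the order of experience can achieve this if and only if the experienced observe at least two peers and $n-1$ novices.

If both groups have to learn, and a best action starts with at least a given share, a loss of order $1/t^2$ is attained with four observations. In the worst case over such starts this order is optimal among all rules that learn from every common interior state, for any finite number of groups and observations.

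## 1 Introduction

Cues such as age and prestige tell a learner who is likely to know more (Henrich and Gil-White, 2001). They are usually seen as a guide to whom one should copy. Used in this way a cue passes knowledge on, but it does nothing for those who already know most. We wish to find out whether the cue can also speed up learning at the top, and by how much.

The benchmark is the *Proportional Imitation Rule* (PIR) of Schlag (1998), under which one copies a more successful individual with probability equal to the difference in payoffs. This rule is *improving*: average payoffs never fall, in any environment. It is also slow. Separating two actions whose means differ by $\delta$ takes time of order $1/\delta$, so the largest loss at time $t$ is of order $1/t$. Schlag (1999) considers larger samples. We will see that with two actions no finite sample changes this order for a single group that has to learn from every interior state.

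Schlag (2011) introduces two groups, novices and experienced, where each individual observes one member of the other group. He finds that novices gain from the cue, while the only improving rule for the experienced is to disregard the novices.

We find that this conclusion is reversed when the experienced observe two peers and one novice. An action that is more popular among the experienced than among the novices has been favored by experience. The novices thus serve as a control group. When the experienced move away from the novices, the difference between the groups grows and becomes easier to detect.

How much is gained? Assume first that the novices are newcomers whose choices follow a fixed distribution with full support, unknown to the individuals. We present an improving rule under which the loss of the experienced falls exponentially, uniformly over all environments. We also determine exactly which samples make this possible for improving rules that preserve the order of experience. With $n$ actions one needs two peers and $n-1$ novices. If either number is smaller then the largest loss, over environments and over initial states consistent with the cue, remains at least of order $1/t$ (Proposition 2).

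What if the novices have to learn too? Assume that a best action starts with at least a given share. We present rules with at most four observations under which both groups have loss of order $1/t^2$, for any number of actions (Proposition 3). In the worst case over such starts no rules are faster, provided they learn from every common interior state. This bound allows any finite number of groups, any finite samples, and rules that are not improving (Proposition 4). So the second group squares the speed of learning, and further groups do not change the order.

Several related ideas are known. Boyd and Richerson (1985) and Ellison and Fudenberg (1993) study rules that favor popular actions. Our rules respond to differences in popularity, since an inferior action may be popular to begin with. Eyster and Rabin (2014) show that Bayesian learners may have to act against some of those they observe, and Prelec et al. (2017) select the answer that is more popular than predicted. The closest mechanism is that of Mitchener (2011), where children extrapolate from differences between age groups and thereby destabilize a language. The rate $1/t^2$ is familiar from optimization with momentum (Nesterov, 1983). Laraki and Mertikopoulos (2013) accelerate imitation by letting individuals accumulate past payoffs, and Harper and Safyan (2020) add a memory term to the replicator dynamic. In this paper nobody remembers anything, and the dynamics have to be generated by finite samples. This restriction drives our lower bounds.

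Section 2 presents the model and Section 3 illustrates the mechanism with two actions. Section 4 deals with newcomers and Section 5 with two groups that both learn. Section 6 concludes. The appendices cover rules that are improving for both groups, turnover, and finite populations.

## 2 The Model

There are $n\ge2$ actions. An *environment* assigns to each action $i$ a payoff distribution on $[0,1]$ with mean $a_i$. Payoffs are drawn independently. Let $\Delta_i=\max_j a_j-a_i$.

There are two infinite groups. Let $x_i$ and $y_i$ be the shares of novices and of experienced who choose action $i$. The *loss* of the novices is $\ell(x)=\sum_i x_i\Delta_i$ and that of the experienced is $\ell(y)$. A state is *interior* if all shares are positive, and *common* if all groups have the same shares. Let

$$D_{ij}=y_ix_j-y_jx_i,\qquad \rho_i=y_i/x_i ,$$

the latter when $x_i>0$. We use the notion of experience from the appendix of Schlag (2011). A state is *ordered* if

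$$D_{ij}\ge0\quad\text{whenever } a_i\ge a_j .$$

In the interior this says that better actions have larger ratios $\rho_i$. A common state is ordered in every environment. In an ordered state $\ell(x)-\ell(y)=\sum_{i<j}D_{ij}(a_i-a_j)\ge0$, and $y_i-x_i=\sum_jD_{ij}\ge0$ for each best action $i$.

Unlike Schlag (2011) we let time be continuous, with revisions arriving at a constant Poisson rate. A revising individual sees her own action and payoff. She also sees those of a fixed finite number of independently drawn members of each group, and knows their group. Members of her own group are her *peers*. A *rule* maps these observations into a distribution over actions. It depends on nothing else, in particular not on time or on the state. Members of a group use the same rule.

The expected flows define a polynomial differential equation for $(x,y)$. If the experienced observe $k$ peers and $m$ novices then, summing over possible samples, $\dot y_i$ is a polynomial that is homogeneous of degree $k+1$ in $y$ and of degree $m$ in $x$.

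The revision rate only fixes the unit of time, and in lower bounds we set it to one. We build rules by *adding* steps. This means randomizing between them and raising the revision rate so that their vector fields add up.

A rule is *imitating* if it only selects one's own or an observed action. It is *improving* if the loss of the group has nonpositive derivative at every ordered state in every environment. Rules *preserve experience* if ordered states remain ordered in every environment, so that the cue stays valid. Rules *learn* if the loss of every group tends to zero from every common interior state in every environment. This last definition applies to any number of groups.

PIR applied to a peer yields $\dot x_i=x_i(a_i-a\cdot x)$. If action 1 is best then $x_i/x_1$ falls at rate $\Delta_i$, and hence $\ell(x(t))\le 1/(x_1(0)t)$.

Lower bounds use *binary* environments, with payoffs in $\{0,1\}$ and means in $(0,1)$. The one in which all means are $1/2$ is called *neutral*. Throughout, $c$ and $C$ denote positive constants that may change from line to line but do not depend on time or on the environment. Two facts follow from the finiteness of samples. If all means are within $\delta$ of $1/2$ then the vector field is within $C\delta$ of the neutral one. A switch that has probability zero at some state in one binary environment has probability zero there in all of them.

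**Lemma 1** *Let $(\dot x,\dot y)=(f,g)$ in the neutral environment.*

*(i) If the rule of the experienced is improving, then $g_i\ge0$ wherever $D_{ij}\ge0$ for all $j$, and $g_i\le0$ wherever $D_{ij}\le0$ for all $j$. Moreover $g_i=y_i\gamma_i$ for a polynomial $\gamma_i$. The same two inequalities hold for $f_i$ if the rule of the novices is improving.*

*(ii) If the rules preserve experience then each set $\{D_{ij}=0\}$ is invariant in the neutral environment.*

**Proof.** Regard $(x_l,y_l)$ as a vector in the plane with slope $\rho_l$, where a zero vector may be given any slope. We can move these vectors slightly into the open quadrant, keeping or breaking ties between slopes as we like. Renormalizing the shares multiplies all slopes by the same factor.

Consider an interior state with distinct ratios, and let $b\in\mathbb R^n$ be strictly ranked in the same way as $\rho$. The state is ordered in the binary environment with means $1/2+\varepsilon b_l$. An improving rule gives $b\cdot\dot y\ge0$, so $b\cdot g\ge0$ on letting $\varepsilon\to0$. If $\rho_i$ is largest let $b$ tend to the $i$-th unit vector, and if it is smallest let $b$ tend to minus this vector. Approximation extends the inequalities to the states in (i). The argument for $f$ is the same. Where $y_i=0$ we obtain $g_i\le0$, hence $g_i=0$. So $y_i$ divides $g_i$.

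If experience is preserved, the same limit shows that $D_{ij}$ stays nonnegative along the neutral trajectory from such a state when $\rho_i>\rho_j$, and nonpositive when $\rho_i<\rho_j$. A state with $D_{ij}=0$ is a limit of states of either kind. This proves (ii). ■

## 3 A Simple Environment

To see what is needed to beat the order $1/t$ we start with two actions.

**Proposition 1** *Let $n=2$ and fix a common interior initial state. Consider either (i) a single group whose rule learns, or (ii) experienced whose rule is improving and observes at most one peer or no novice. Then for each $t\ge1$ there is an environment in which this group has loss at least $c/t$ at time $t$.*

**Proof.** We show that the group does not move in the neutral environment. In case (i), suppose that $\dot x_1>0$ at some interior state. This remains true when action 2 is made slightly better. Starting there, $x_1$ can never fall below its initial value, so the rule does not learn. The case $\dot x_1<0$ is symmetric.

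In case (ii), Lemma 1(i) shows that $g_1=-g_2$ vanishes where $y_1=0$, where $y_2=0$ and where $D_{12}=0$. So it is divisible by $y_1y_2D_{12}$, which has degree three in $y$ and one in $x$. As $k\le1$ or $m=0$, we find $g_1\equiv0$.

Hence with means $1/2$ and $1/2-\delta$ the shares move at speed at most $C\delta$. Take $\delta$ to be a small multiple of $1/t$. At time $t$ action 2 still has half of its initial share. ■

The smallest sample that escapes this argument consists of two peers and one novice. Consider the following *Contrast Step*, defined for any $n$. An experienced individual switches to action $i$ if both peers choose $i$ and the novice chooses her own current action. The net flow from $j$ to $i$ is

$$y_jy_i^2x_j-y_iy_j^2x_i=y_iy_jD_{ij}. \tag{1}$$

In an ordered state it points to the better action. So the step is improving, although it uses no payoffs. With two actions $D_{12}=y_1-x_1$, and adding PIR gives

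$$\dot y_1=y_1y_2\,[(a_1-a_2)+(y_1-x_1)]. \tag{2}$$

Payoffs create a small difference between the groups that has the correct sign. The second term amplifies it.

## 4 Learning from Newcomers

In this section the novices are newcomers who have not yet learned anything. Their shares $x$ are constant over time. As rules cannot depend on $x$, the properties of improving and of preserving experience are required for all $x$.

Let $m\ge n-1$. The *Newcomer Rule* adds the following step to PIR. Observe two peers and $m$ novices. Suppose that both peers choose $i$ and that every action other than $i$ appears among the novices. Then adopt $i$ with probability $1/(1+m_i)$, where $m_i$ is the number of observed novices who choose $i$. Otherwise do not switch. For $m=n-1$ the step says to follow two agreeing peers when theirs is the one action that the novices have missed.

Let $q_i(x)$ be the probability of adoption given that both peers choose $i$. Adding one to the count of action $i$ in the multinomial formula we obtain

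$$x_iq_i(x)=\sum_{\substack{d_1,\dots,d_n\ge1\\ d_1+\dots+d_n=m+1}}\frac{m!}{d_1!\cdots d_n!}\,x_1^{d_1}\cdots x_n^{d_n}=:\kappa .$$

This does not depend on $i$. It equals the probability that all actions appear among $m+1$ novices, divided by $m+1$. So $0<\kappa\le1/2$ for interior $x$.

The step creates an inflow $y_i^2q_i$ to action $i$ and an outflow $y_i\sum_jy_j^2q_j$. The dynamics under the Newcomer Rule are therefore

$$\dot y_i=y_i(\varphi_i-\varphi\cdot y),\qquad \varphi_i=a_i+y_iq_i , \tag{3}$$

where $\varphi_i=a_i+\kappa\rho_i$ for interior $x$. It is as if each action earned a bonus proportional to its relative popularity among the experienced.

**Proposition 2** *Let the novices be newcomers.*

*(i) If $m\ge n-1$ then the Newcomer Rule is imitating, improving and preserves experience. For interior $x$, in every environment and from every ordered initial state,*

$$\ell(y(t))\le\frac{\kappa}{x_1\,(e^{\kappa t}-1)}\qquad\text{for all } t>0,$$

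*where 1 denotes a best action.*

*(ii) Consider any improving rule that preserves experience and observes $k$ peers and $m$ novices, where $k\le1$ or $m\le n-2$. For each interior $x$ there is $c>0$ such that for each $t\ge1$ some environment and some ordered initial state $(x,y(0))$ yield $\ell(y(t))\ge c/t$.*

**Proof.** Part (i). The rule is imitating by definition. Note that $\kappa_{ij}=\kappa/(x_ix_j)$ is a nonnegative polynomial for $i\ne j$, and that $\varphi_i-\varphi_j=a_i-a_j+\kappa_{ij}D_{ij}$. From (3),

$$\frac{d}{dt}\ell(y)=-\sum_{i<j}y_iy_j(a_i-a_j)(a_i-a_j+\kappa_{ij}D_{ij}),$$

$$\dot D_{ij}=D_{ij}\,(\varphi_j-\varphi\cdot y+\kappa_{ij}y_ix_j)+(a_i-a_j)\,y_ix_j .$$

The first equation shows that the rule is improving and the second that it preserves experience.

Now let $x$ be interior. The ratio $\rho_1$ is the largest, so $\rho_1\ge1$. Consider $i$ with $\Delta_i>0$ and $y_i(0)>0$, as other actions contribute no loss. Let $v=\rho_1/\rho_i-1\ge0$. Then

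$$\dot v=(1+v)\Delta_i+\kappa\rho_1v\ \ge\ \Delta_i+\kappa v, \tag{4}$$

so $v(t)\ge\Delta_i(e^{\kappa t}-1)/\kappa$. Since $y_i=x_i\rho_1/(1+v)\le x_i/(x_1v)$, we find $\Delta_iy_i\le x_i\kappa/(x_1(e^{\kappa t}-1))$. Summing over $i$ gives the bound.

Part (ii). Consider the neutral environment, where $f=0$ and $g_i=y_i\gamma_i$. At an interior state with $D_{ij}=0$, Lemma 1(ii) gives $0=\dot D_{ij}=y_ix_j(\gamma_i-\gamma_j)$. By the approximation used in Lemma 1,

$$\gamma_i=\gamma_j\quad\text{at every state with }D_{ij}=0. \tag{5}$$

Set $y_3=\dots=y_n=0$ and let $Q(x,y_1,y_2)$ be the polynomial that results from $g_1$. Then $Q=y_1\gamma_1=-y_2\gamma_2$. So $Q$ vanishes where $y_1=0$, where $y_2=0$ and where $\gamma_1=\gamma_2$.

By (5) the last equality holds where $D_{12}=0$. It also holds where $x_j=0$ for some $j\ge3$, because then $D_{1j}=D_{2j}=0$ and hence $\gamma_1=\gamma_j=\gamma_2$. By homogeneity $Q$ vanishes on an open piece of each of these distinct irreducible hypersurfaces. So $Q$ is divisible by

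$$y_1\,y_2\,D_{12}\,x_3\cdots x_n .$$

This product has degree three in $y$ and $n-1$ in $x$, while $Q$ has degrees $k+1$ and $m$. Hence $Q\equiv0$.

Take the binary environment with $a_1=1/2$, $a_2=1/2-\delta$ and $a_j=1/2-2\delta$ for $j\ge3$. The state with $y(0)=(x_1,x_2,0,\dots,0)/(x_1+x_2)$ is ordered. The experienced never adopt an action $j\ge3$, and $|\dot y_2|\le C\delta$. Taking $\delta$ to be a small multiple of $1/t$ completes the proof. ■

Note that part (i) covers $y(0)=x$. The experienced need no head start. It is enough that they know they are not behind.

## 5 When Both Groups Learn

Now let the novices be a fixed group whose loss also counts. If they copy the experienced, the difference between the groups shrinks and with it the information it contains. Instead we let both groups move in parallel.

The experienced use PIR at twice the basic rate and add the Contrast Step. By (1) this step contributes $y_ih_i$ to $\dot y_i$, where

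$$h_i=\sum_jy_jD_{ij}=y_i\,(x\cdot y)-x_i\,(y\cdot y).$$

The novices use PIR at the basic rate and add the following step. A novice with action $j$ observes two peers with actions $i$ and $\nu$, and two experienced with actions $e$ and $e'$. She switches to $i$ if $e=i$ and $e'=\nu$, or if $\nu=j$ and $e=e'$. For $i\ne j$ these events are disjoint, with probabilities $y_i(x\cdot y)$ and $x_j(y\cdot y)$. So the net flow from $j$ to $i$ is $x_ix_j(h_i-h_j)$, and we obtain

$$\dot y_i=y_i\,[\,2(a_i-a\cdot y)+h_i\,],\qquad \dot x_i=x_i\,[\,a_i-a\cdot x+h_i-h\cdot x\,]. \tag{6}$$

The experienced observe three others and the novices four, whatever the number of actions.

**Proposition 3** *These rules are imitating and preserve experience. The rule of the experienced is improving, and so is that of the novices if $n=2$. In every environment, from every ordered state in which some best action has share at least $p>0$ among the novices,*

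$$\ell(y(t))\le\ell(x(t))\le\frac{16\,n}{p^4\,t^2}\qquad\text{for all }t>0 .$$

*In particular the rules learn.*

**Proof.** The rules are imitating by definition. By (6), $\dot D_{ij}$ equals a bounded multiple of $D_{ij}$ plus $(a_i-a_j)y_ix_j$. So experience is preserved. Writing $L=\ell(y)$ we have, at ordered states,

$$\dot L=-\sum_{i<j}y_iy_j(a_i-a_j)\,[\,2(a_i-a_j)+D_{ij}\,]\le0. \tag{7}$$

If $n=2$ then $h_1-h_2=D_{12}$, so the rule of the novices is improving too.

Let action 1 be best with $x_1(0)\ge p$. As $h_1\ge0$, the share $y_1$ never falls, so $y_1\ge p$. Let $r_i=x_i/x_1$ and $s_i=y_i/y_1$. Then

$$\dot r_i=r_i(-\Delta_i+h_i-h_1),\qquad \dot s_i=s_i(-2\Delta_i+h_i-h_1). \tag{8}$$

Since $s_i(0)\le r_i(0)$, it follows that

$$s_i(t)\le e^{-\Delta_it}\,r_i(t). \tag{9}$$

The definition of $h$ gives $h_i-s_ih_1=-x_1(y\cdot y)(r_i-s_i)$. Together with $h_1\ge0$, $y\cdot y\ge p^2$ and (9), this yields

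$$\dot r_i\le-\Delta_ir_i-p^2x_1\,(1-e^{-\Delta_it})\,r_i^2\qquad\text{whenever } s_i\le1. \tag{10}$$

*Step 1: $x_1\ge p^2$ at all times.* Fix $i$ and let $V$ be the share of experienced who choose an action $j$ with $\Delta_j\ge\Delta_i$. The Contrast Step creates no net flow into this set, so $\dot V\le2(L-\Delta_i)V$. As $\dot y_1\ge2Ly_1$, we find $s_i\le V/y_1\le e^{-2\Delta_it}/p$.

Let $\tau$ be the first time, if any, at which $s_i\ge1$. Until then $r_i$ does not increase, by (10). For $t\ge\tau$, (8) gives

$$r_i(t)=r_i(\tau)\,e^{\Delta_i(t-\tau)}\,s_i(t)/s_i(\tau)\le r_i(0)/p .$$

Hence $1/x_1(t)=\sum_ir_i(t)\le1/(p\,x_1(0))\le1/p^2$.

*Step 2: the experienced.* By (9), $D_{1i}=x_1y_1(r_i-s_i)\ge x_1y_i\Delta_it$. Keeping in (7) only the pairs that contain action 1,

$$\dot L\le-y_1\sum_iy_i\Delta_iD_{1i}\le-p^3t\sum_i(y_i\Delta_i)^2\le-p^3tL^2/n .$$

Integrating, $L(t)\le2n/(p^3t^2)$.

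*Step 3: the novices.* Fix $t$ and consider $i$ with $\Delta_i>0$ and $x_i>0$. Suppose that $s_i>1$ at some time in $[t/2,t]$. Then $y_i\ge p$ at that time, and Step 2 gives $\Delta_i\le8n/(p^4t^2)$. All such actions together contribute at most $8n/(p^4t^2)$ to $\ell(x(t))$.

For any other action, (10) holds throughout $[t/2,t]$. It is a linear inequality for $1/r_i$, and with Step 1 it gives

$$\frac1{r_i(t)}\ge p^4\int_0^{t/2}e^{\Delta_iu}\left(1-e^{-\Delta_i(t-u)}\right)du\ge p^4\int_0^{t/2}\left(e^{\Delta_iu}-1\right)du\ge\frac{p^4\Delta_it^2}{8}.$$

So this action contributes $\Delta_ix_i\le\Delta_ir_i\le8/(p^4t^2)$. Summing over $i$ proves the claim. ■

For $n\ge3$ we do not claim that the rule of the novices is improving. Appendix A shows that this cannot be had together with the other properties.

One might expect that a third group would give $1/t^3$, or that larger samples would help. Neither is the case.

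**Proposition 4** *Consider any $n\ge2$, any finite number of groups and any rules with finite samples that learn.*

*(i) There is $c>0$ such that the following holds for each $p<1$ and all sufficiently large $T$. In some environment, from some common interior state in which the best action has share at least $p$, some group has loss at least $c/T^2$ at time $T$.*

*(ii) There is no common interior initial state from which the losses of all groups are bounded by $Ce^{-ct}$ in all environments.*

**Proof.** Consider binary environments in which action 1 has mean $1/2$ and all others have mean $1/2-\delta$, where $|\delta|\le1/4$. Let the vector $z$ list the shares of actions $2,\dots,n$ in all groups, and let $|z|$ be its sum. For $\delta>0$ the losses of the groups add up to $\delta|z|$.

We can write $\dot z=\Phi_\delta(z)-z$, where $\Phi_\delta(z)$ lists the probabilities with which revising individuals select these actions. For $\delta>0$ learning implies that $z=0$ is a rest point. As $\Phi_\delta(0)$ does not depend on $\delta$, it is zero for all $\delta$.

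Classify samples, including the revising individual herself, by the number of members who do not choose action 1. Samples with none contribute nothing to $\Phi_\delta$. Samples with two or more have probability at most $C|z|^2$. Samples with exactly one determine the derivative $M$ of $\Phi_0$ at zero, which is a nonnegative matrix. Changing the mean by $\delta$ multiplies the probability of each payoff by $1\pm2\delta$. Hence, coordinate by coordinate,

$$\big(1-C(|\delta|+|z|)\big)Mz\ \le\ \Phi_\delta(z)\ \le\ Mz+C(|\delta|+|z|)\,|z|\,\mathbf 1 . \tag{11}$$

The spectral radius of $M$ is at least one. Otherwise the row vector $w=\mathbf 1^{\top}(I-M)^{-1}$ is positive, and (11) gives $w\dot z\le-|z|+C(|\delta|+|z|)|z|$. Then $z=0$ attracts all nearby states also for small $\delta<0$, where action 1 is worst. This contradicts learning.

Part (i). Call coordinate $j$ *slow* if the sum of the $j$-th column of $e^{(M-I)s}$ is bounded away from zero over $s\ge0$. Any set $S$ of coordinates whose submatrix $M_{SS}$ has spectral radius at least one contains a slow coordinate. To see this, take a nonnegative left Perron vector of $M_{SS}$ and extend it by zeros to a vector $w$. Then $wM\ge w$, so $we^{(M-I)s}\ge w$, and each $j$ with $w_j>0$ is slow.

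It follows that slow coordinates exist. Let $S$ now be the set of all other coordinates. If it is not empty then $M_{SS}$ has spectral radius below one.

Let $\delta=1/T$ and start at the common state $z(0)=\eta\mathbf 1$. The maximum of $|z|$ over $[0,T]$ is continuous in $\eta$ and is zero at $\eta=0$. So we can choose $\eta>0$ such that this maximum equals $1/T$. For large $T$ the initial state is interior and action 1 has share at least $p$.

On $[0,T]$, (11) gives $\dot z\ge(\theta M-I)z$ with $\theta=1-2C/T>0$. As $M$ is nonnegative, we obtain for each $s\le T$

$$z(T)\ \ge\ e^{(\theta M-I)(T-s)}z(s)\ \ge\ e^{-2C}\,e^{(M-I)\theta(T-s)}z(s).$$

Let $W$ be the maximum over $[0,T]$ of the sum of the slow coordinates. We have shown that $|z(T)|\ge cW$.

It remains to bound the other coordinates by $W$. Let $U=\mathbf 1^{\top}(I-M_{SS})^{-1}z_S$, so that $|z_S|\le U\le C|z_S|$. By (11), for large $T$,

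$$\dot U\le-|z_S|+CW+\tfrac CT\,(|z_S|+W)\le-cU+CW .$$

Since $U(0)\le C\eta\le CW$, we find $|z_S|\le CW$ on $[0,T]$. Hence $1/T=\max|z|\le CW\le C|z(T)|$. The losses at time $T$ therefore add up to at least $c/T^2$, and one group bears at least the average.

Part (ii). Let $w\ge0$ be a left Perron vector of $M$, so $wM\ge w$. For $\delta>0$, (11) and $\Phi_\delta\ge0$ give $w\dot z\ge-C(\delta+|z|)\,wz$. Hence

$$wz(t)\ge wz(0)\exp\Big(-C\delta t-C\int_0^t|z(s)|\,ds\Big). \tag{12}$$

Suppose that $\delta|z(t)|\le Ce^{-ct}$ for all small $\delta>0$. As $|z|$ is bounded, the integral in (12) is then at most $C\log(1/\delta)$. So $wz(1/\delta)\ge c\,\delta^{C}$. For small $\delta$ this contradicts $|z(1/\delta)|\le Ce^{-c/\delta}/\delta$. ■

Inequality (12) explains the difference from Section 4. When payoff differences are small, inferior actions can be removed quickly only as long as somebody keeps choosing them. Newcomers do so forever. Novices who learn eventually stop.

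## 6 Conclusion

Knowing who is more experienced is useful to the experienced themselves. In a single group with two actions, learning is driven by payoff differences and the largest loss is of order $1/t$. A second group gives the population a record of what experience has changed. When both groups learn, the best order becomes $1/t^2$ in the sense of Propositions 3 and 4. When newcomers keep arriving, the experienced can learn exponentially fast.

The rules rely on the cue being correct. If the environment changes so that the experienced are ahead on the wrong action, then (2) shows that they may stay with it, and do so because the novices behave differently. How to combine speed with recovery from such changes is left open.

The bound in Proposition 4(i) is a worst case over initial states and uses states in which inferior actions are already rare. From one fixed interior state we have shown only that $1/t^2$ can be attained by all groups and that an exponential rate cannot. We do not know the best rate in that case.

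## Appendix A: Improving in Both Groups

With two actions the rules of Section 5 are improving for both groups. With more actions this requirement, together with the preservation of experience, removes the gain in speed.

**Proposition 5** *Let $n\ge3$. Assume that both rules are improving and that they preserve experience. Start at $x=y=(1/2,1/2,0,\dots,0)$. For each $t\ge1$ there is an environment, with action 1 best, in which both groups have loss at least $c/t$ at time $t$.*

By continuity the same holds, for each given $t$, from common interior states sufficiently close to this one.

**Proof.** Let $F$ be the set of states in which only actions 1 and 2 are used. By Lemma 1(i) it is invariant in the neutral environment, and so in all binary ones.

Consider the neutral environment and a state in the relative interior of $F$. Give action 3 the shares $(\varepsilon,\varepsilon\rho)$, where $\rho>0$, and renormalize. Then

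$$f_3=\varepsilon(\alpha+\beta\rho)+O(\varepsilon^2),\qquad g_3=\varepsilon\gamma\rho+O(\varepsilon^2),$$

where $\alpha,\beta,\gamma$ depend on the state in $F$. By Lemma 1(i) both expressions are nonnegative for large $\rho$ and nonpositive for small $\rho$. So $\gamma=0$, and $\beta=0$ implies $\alpha=0$.

Now choose $\rho=\rho_i$ with $i\in\{1,2\}$. Then $D_{3i}=0$, so by Lemma 1(ii) the ratios of actions 3 and $i$ grow at the same rate. Letting $\varepsilon\to0$ we obtain on $F$

$$\dot\rho_i/\rho_i=-\alpha-\beta\rho_i,\qquad i=1,2. \tag{13}$$

The coefficient $\beta$ collects the samples in which a novice adopts action 3 when exactly one observed experienced individual, and nobody else, uses it. So $\beta$ is a polynomial in $x_1,x_2,y_1,y_2$ with nonnegative coefficients. Either it is identically zero or it is positive throughout the relative interior of $F$.

Give action 1 the mean $1/2$ and all others the mean $1/2-\delta$. We claim that the state moves at speed at most $C\delta$ as long as $x_1,y_1\in[1/4,3/4]$.

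If $\beta\equiv0$ then $\rho_1$ and $\rho_2$ are constant in the neutral environment, by (13). When they differ they determine the state, since $x_1=(1-\rho_2)/(\rho_1-\rho_2)$. So the neutral vector field vanishes on $F$ and the claim follows.

If $\beta>0$, let $G=\log(\rho_1/\rho_2)$, which starts at zero and stays nonnegative. By (13), $\dot G\le-\beta(\rho_1-\rho_2)+C\delta\le-cG+C\delta$, so $G\le C\delta$. The neutral vector field vanishes at common states by Lemma 1(i), so its size is at most $CG$. Again the claim follows.

Taking $\delta$ to be a small multiple of $1/t$ gives the result. ■

## Appendix B: Turnover and Finite Populations

The Newcomer Rule amplifies small differences, so it is natural to ask whether it survives disturbances. We consider two. Fix an interior $x$ and $m\ge n-1$.

Under *turnover* the experienced are replaced at rate $\lambda>0$ by newcomers who bring their own action. This adds $\lambda(x-y)$ to (3). Under PIR alone, starting from $y=x$, we would have $\|y-x\|_1\le\max_i\Delta_i/\lambda$ forever. Almost nothing is learned when payoff differences are small relative to turnover.

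In a *finite population* there are $N\ge2$ experienced and no turnover. Their initial actions, and the actions of observed novices, are independent draws from $x$. Every $1/(2N)$ units of time one randomly selected experienced individual uses one of the two steps of the rule, each with probability $1/2$. Peers are sampled with replacement.

**Proposition 6** *Let the experienced use the Newcomer Rule and let action 1 be best.*

*(i) Under turnover, starting from $y=x$, the share of experienced who choose an inferior action is in the long run at most $\lambda/(\kappa x_1)$, however small the payoff differences are.*

*(ii) In a finite population there is a time $T\le C\log N$ at which the expected loss of the experienced is at most $C\sqrt{\log N/N}$ in every environment. Here $C$ depends only on $x$ and $m$.*

**Proof.** Part (i). Turnover changes (4) into

$$\dot v=(1+v)\Delta_i+\kappa\rho_1v-\lambda v(1+v)/\rho_1 .$$

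So $v$ stays nonnegative for each $i$, and hence $\rho_1\ge1$. It follows that $\dot v\ge\Delta_i+v\,(\kappa-\lambda(1+v))$. If $\Delta_i>0$ then $\liminf(1+v)\ge\kappa/\lambda$. Now use $y_i\le x_i/(x_1(1+v))$ and sum over the inferior actions.

Part (ii). We may assume that $N$ is large. Let $\eta=\sqrt{\log N/N}$ and let $\Psi$ be the flow of (3) over one unit of time. During one unit of time the shares equal their integrated drift plus a martingale with $2N$ increments of size at most $2/N$. The drift is Lipschitz, uniformly over environments. By the inequalities of Azuma and Gronwall, with probability at least $1-1/N$,

$$\|y(s+1)-\Psi(y(s))\|\le C\eta\qquad\text{for all integers }0\le s<N .$$

For $s=0$ we may replace $y(0)$ by $x$, by Hoeffding's inequality. We argue on this event, as its complement adds at most $1/N$ to the expected loss.

Let $A$ be a constant to be chosen. Go down the ranking of actions from the best until the mean first drops by more than $A\eta$, and let $H$ be the set of actions before this drop. Actions in $H$ have $\Delta_i\le nA\eta$. If $H$ contains all actions we are done. Otherwise let

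$$u=\max_{i\notin H}\rho_i\Big/\max_{j\in H}\rho_j .$$

Initially $u=1$, and the denominator is at least one whenever $u\le1$. The computation in (4), applied to the two maximizers, shows that $v=1/u-1$ satisfies $\dot v\ge A\eta+\kappa v$ almost everywhere along the flow. So $\Psi$ maps $u\in[0,1]$ to at most $u/(1+\kappa(1-u)+A\eta u)$. The disturbance adds at most $B\eta$, where $B$ does not depend on $A$. For $A\eta\le1$ we find

$$u_{s+1}\le u_s-\tfrac\kappa2\,u_s(1-u_s)-\tfrac A2\,\eta\,u_s^2+B\eta .$$

Choose $A=16B$. If $1/2\le u_s\le1$ then $1-u_{s+1}\ge(1+\kappa/4)(1-u_s)+B\eta$. If $u_s\le1/2$ then $u_{s+1}\le(1-\kappa/4)u_s+B\eta\le1/2$. Hence $u_T\le C\eta$ at a time $T\le C\log(1/\eta)$ that does not depend on the environment. At this time the loss is at most $nA\eta+u_T/\min_ix_i\le C\eta$. ■

Only $O(N\log N)$ payoffs are observed by time $T$. The usual two-point bound shows that even a planner who saw all of them would have worst-case loss at least of order $1/\sqrt{N\log N}$. The Newcomer Rule comes within a factor of order $\log N$ of this bound.
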